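# Additive Regression with Comparisons: How Much of the Scale Does a Ranking Determine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking of function values is unchanged by increasing transformations, so in regression with ordinal information the labels must pay for learning such a transformation. We ask how much of it remains unknown when the regression function is additive. Suppose that the components have Hölder smoothness $s\ge1$ and depend on disjoint blocks of at most $k$ variables, and that two of them are bounded away from constant. We show that the ranking of $n$ random points determines the function, up to an affine map, with error $n^{-\min\{s/k,\,2s/(s+k)\}}$, and that this rate is optimal. For $s\le k$ it is the rate obtainable from exact function values, and for $s>k$ it is faster than $1/n$. As a consequence, $m$ noisy labels contribute only a parametric term $1/m$ to the risk. We then let the second component shrink to size $a$. For univariate components with $s>1$, we determine the minimax risk conditional on a typical design up to constants. It is parametric exactly when $a\gtrsim\sqrt m\,n^{-2s/(s+1)}$. For $s=1$ the same result holds up to logarithmic factors.

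## 1 Introduction

In regression with ordinal information, a learner observes noisy values of a function $f$ at $m$ points, together with the ranking of its values at $n\ge m$ points. Xu, Balakrishnan, Singh and Dubrawski (2020) showed that for Lipschitz functions on $[0,1]^d$ the optimal mean squared error (MSE) is $m^{-2/3}+n^{-2/d}$, up to logarithmic factors. The first term is the cost of learning the increasing function that converts ranks into values. For linear functions only a scale factor is unknown, and their label term becomes $1/m$.

Additive functions lie between these two classes, and the target in their nonparametric simulations is one. Two facts about such functions point in opposite directions. The $m^{-2/3}$ lower bound of Xu et al. uses functions of a single coordinate, and these are additive. On the other hand, a classical theorem of measurement theory says that once two components are non-constant, the ordering of the *entire cube* determines a continuous additive function up to an affine map. This raises a finite-sample question: *how accurately does a ranking of $n$ random points fix the scale of an additive function, and how large must the second component be?* The question arises in several applications.

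**Example 1: Conjoint analysis.** Consumers rank product profiles, and utility is modeled as a sum over attributes. A few monetary valuations then express the utility in currency.

**Example 2: Price estimation.** The log-price of a rental may be modeled as a function of two location coordinates plus a function of size. Workers can order many listings, while few true prices are available.

### 1.1 Our Contributions

We consider functions $f=\sum_jf_j(x_j)$, where the $x_j$ are disjoint blocks of at most $k$ variables and the $f_j$ have smoothness $s\ge1$. We assume neither monotonicity nor a lower bound on any derivative. Write
$$\delta_n=n^{-\min\{s/k,\;2s/(s+k)\}}.$$

- When two components are of constant size, every function in the class that agrees with the ranking lies within $O(\delta_n)$ of an affine image of $f$ (Theorem 1).
- A convex program followed by a two-parameter least squares fit has MSE $O(1/m+\delta_n^2)$ under unit label noise (Theorem 2). This is minimax optimal, with no logarithmic loss (Theorem 3). For Lipschitz univariate components the risk is of order $1/m$ even when $n=m$. Labels alone give $m^{-2/3}$, and the bound of Xu et al. is no smaller.
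- For $k=1$ and a second component of size $a$, the minimax risk conditional on a typical design is of order
$$\frac1m+\min\Big\{m^{-\frac{2s}{2s+1}},\ \Big(\frac{\delta_n}{am}\Big)^{2/3}\Big\}.$$
This holds up to constants for $s>1$ and up to logarithms for $s=1$ (Theorems 4 and 5). At $s=1$ it interpolates between the two label rates of Xu et al.

### 1.2 Related Work

The uniqueness of additive representations is due to Debreu (1960) and Luce and Tukey (1964). Narens (1974) studies the approximation of infinite measurement structures by finite ones. Fitting an additive function to a finite ranking goes back to Kruskal (1965) and to the UTA method of Jacquet-Lagrèze and Siskos (1982). The first step of our algorithm is a smoothness-constrained version of UTA. We are not aware of earlier optimal rates for this problem.

Chambers, Echenique and Lambert (2023) stress that uniqueness alone does not imply recovery from finite data. They prove consistency results, and sample bounds based on VC dimension for independently drawn pairs. A parallel question has been studied for ordinal embedding (Arias-Castro, 2017), where Ellenberg and Jain (2019) report numerical evidence of an $n^{-2}$ rate for random configurations. With labels alone, univariate additive models have risk $m^{-2s/(2s+1)}$ (Stone, 1985).

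Several of our tools are borrowed. Using one attribute as a ruler for another is the idea behind the standard sequences of Krantz et al. (1971). Regularizing a functional equation by integration is classical (Aczél, 1966). Bounding the probability of avoiding many local patterns by Harris's inequality is standard for random graphs (Janson, Łuczak and Ruciński, 2000).

Section 2 treats two components of constant size, and Section 3 treats a weak second component. Section 4 discusses what remains open. Complete proofs are in the Appendix.

## 2 Additive Regression with Ordinal Information

### 2.1 Background and Problem Setup

Write $x=(x_1,\dots,x_J)\in[0,1]^d$, with $J\ge2$ known blocks, the largest of which has $k$ coordinates. For $s\ge1$, let $\|v\|_{C^s}$ be the maximum of the sup norms of the derivatives of $v$ of order less than $s$ and the $(s+1-\lceil s\rceil)$-Hölder constants of those of order $\lceil s\rceil-1$. Define
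$$\mathcal A=\Big\{\textstyle\sum_{j=1}^Jf_j(x_j):\ \|f_j\|_{C^s}\le1\Big\}.$$
Components are unique up to constants. Let $\mathcal A(a)$ contain those $f\in\mathcal A$ for which at least two components have oscillation $\max f_j-\min f_j\ge a$.

The points $\mathcal U=\{X_1,\dots,X_n\}$ are i.i.d., with a density satisfying $0<p_{\min}\le p\le p_{\max}$ on $[0,1]^d$. There are two kinds of supervision.

1. **Labels.** We observe $y_i=f(X_i)+\epsilon_i$ for $i\le m$, where $2\le m\le n$ and the $\epsilon_i$ are independent $N(0,\sigma^2)$.
2. **Ranking.** We observe the order of $f(X_1),\dots,f(X_n)$, with ties broken by index. A function is *consistent* if it is nondecreasing along this order.

Let $\mu$ denote Lebesgue measure on a unit cube of any dimension. Both $\|\cdot\|_2$ and $\operatorname{Var}$ refer to $\mu$. We measure risk by $\mathbb E\|\hat f-f\|_2^2$, which is equivalent to the MSE at a new design point. Constants $c,C>0$ may depend on $d,s,p_{\min},p_{\max}$. In Theorems 1–3 they may also depend on $a$.

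### 2.2 Upper Bounds

Our first result concerns the ranking alone.

**Theorem 1.** *Let $f\in\mathcal A(a)$. With probability at least $1-Cn^{-4}$, every consistent $g\in\mathcal A$ satisfies*
$$\min_{\alpha,\beta\in\mathbb R}\|g-\alpha f-\beta\|_2\le C\delta_n .$$

The labels therefore need to supply only two numbers.

> **Algorithm 1: Rank and rescale**
>
> 1. Set aside the first $\lfloor m/2\rfloor$ labeled points. Let $X_-$ and $X_+$ be the lowest and highest ranked of the remaining points.
> 2. Maximize $g(X_+)-g(X_-)$ over all $g\in\mathcal A$ that are consistent on the remaining points. Call the maximizer $\hat g$.
> 3. Regress the labels set aside on $(1,\hat g)$ by least squares. Output the fitted function, clipped to $[-J,J]$.

**Theorem 2.** *For every $f\in\mathcal A(a)$, Algorithm 1 satisfies*
$$\mathbb E\|\hat f-f\|_2^2\le C\big(\sigma^2/m+e^{-cm}+\delta_n^2\big).$$

**Remarks.** (1) The algorithm does not use $a$, $\sigma$ or $p$.

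(2) If $s\le k$, then $\delta_n=n^{-s/k}$. Observing all $n$ function values exactly would not give a better rate.

(3) If $s>k$, then $\delta_n\ll1/n$. The ranking locates the function more finely than the average gap between consecutive values.

**Proof sketch.** At resolution $t$, the class $\mathcal A$ has entropy $H\asymp t^{-k/s}$. A candidate that survives the ranking must have had survival probability at least $e^{-CH}$. Because the constraints involve pairs, Harris's inequality shows that it survives $n'\ge n$ points with probability at least $e^{-CH(n'/n)^2}$. Taking $n'\approx n+1/t$ shows that, apart from a set of measure about $H(1/n+1/(n^2t))$, it is a reparametrization of $f$ up to error $t$. This measure becomes small at $t\asymp\delta_n$. A stability inequality then forces the reparametrization to be nearly affine. Localizing the entropy gives the $L^2$ bound without logarithms. ∎

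### 2.3 Lower Bounds

**Theorem 3.** *Let $a\le1/4$ and let the design be uniform. Then*
$$\inf_{\hat f}\sup_{f\in\mathcal A(a)}\mathbb E\|\hat f-f\|_2^2\ge c\min\Big\{1,\frac{\sigma^2}m\Big\}+c\min\Big\{\delta_n^2,\ m^{-2s/k}+\Big(\frac{\sigma^2}m\Big)^{\frac{2s}{2s+k}}\Big\}.$$

For $\sigma=1$, Theorems 2 and 3 show that the minimax risk is of order $1/m+n^{-2s/k}$ for all $m\le n$. For $\sigma=0$ and $C\log n\le m\le n^{2k/(s+k)}$, it is of order $\delta_n^2$. In particular, the rate in Theorem 1 cannot be improved.

**Proof sketch.** A bump of width $b$ and height $b^s$ changes the ranking only if it contains a sample point whose value is within $b^s$ of another. This has probability $O(\min\{nb^k,n^2b^{k+s}\})$. We conclude with Assouad's lemma. ∎

## 3 Additive Regression with a Weak Second Component

### 3.1 Background and Problem Setup

We now take $k=1$ and $\sigma=1$, so that $\delta_n=n^{-2s/(s+1)}$. We allow any $0<a\le1/8$, and constants no longer depend on $a$.

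For a function $v$, let $v^{[\beta]}=\inf\{y:\mu(v\le y)\ge\beta\}$ be its $\beta$-quantile. Let $\mathcal B(a)$ contain those $f\in\mathcal A$ for which at least two components have interquartile range $f_j^{[3/4]}-f_j^{[1/4]}\ge a$. We study the best guarantee available for the realized design,
$$\mathfrak M(\mathcal U)=\inf_{\hat f}\sup_{f\in\mathcal B(a)}\mathbb E\big[\|\hat f-f\|_2^2\mid X_1,\dots,X_n\big].$$
Set
$$\mathcal R=\min\Big\{m^{-\frac{2s}{2s+1}},\Big(\frac{\delta_n}{am}\Big)^{2/3}\Big\},\qquad \Gamma_n=\begin{cases}1,&s>1,\\ \log(en),&s=1.\end{cases}$$

### 3.2 Algorithm and Analysis

The estimator is least squares over a maximal $r$-separated set of consistent functions in $\mathcal B(a)$. The radius $r$ is specified in the proof.

**Theorem 4.** *With probability at least $1-C/m$ over the design,*
$$\mathfrak M(\mathcal U)\le C\big(1/m+\Gamma_n^{2/3}\mathcal R\big).$$
*The same bound holds for the unconditional minimax risk over $\mathcal B(a)$.*

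**Proof sketch.** The weak component acts as a ruler of length $a$, and the ranking transfers this length with error $\delta_n$. Laying it end to end $1/a$ times accumulates an error $\delta_n/a$. Up to finitely many parameters, what remains to be learned has total variation about $\delta_n/a$. This explains why the exponent $2/3$ appears at every smoothness. ∎

### 3.3 Lower Bounds

**Theorem 5.** *For every $\varepsilon>0$ there is $c>0$ such that, with probability at least $1-\varepsilon$ over the design,*
$$\mathfrak M(\mathcal U)\ge c\big(1/m+\Gamma_n^{-4}\mathcal R\big).$$

**Remarks.** For $s>1$ there are three regimes. If $a\gtrsim\sqrt m\,\delta_n$, the risk is parametric. If $a\lesssim m^{(s-1)/(2s+1)}\delta_n$, the ranking does not improve on the labels-only rate. In between, the risk is of order $(\delta_n/(am))^{2/3}$. For example, when $s=2$ and only the labeled points are ranked, the threshold for the parametric rate is $a\asymp m^{-5/6}$.

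**Proof sketch.** Regard each sample point as an edge between a bin of function values, of width $t$, and an interval of the weak coordinate, of width $t^{1/s}$. For $t=c\delta_n$ this graph is a forest with high probability. We can then adjust the weak component greedily so that all sample values are separated by nearly $\delta_n$. After this adjustment, perturbations of the strong component with slope about $\delta_n/a$ leave the ranking unchanged. ∎

## 4 Discussion

Additivity converts a ranking into a numerical scale, at the rate $\delta_n$. Several questions remain open.

**Unconditional risk.** The hard instances in Theorem 5 depend on the design. When $a\to0$ and the function is fixed before the design is drawn, we prove only the upper bound. Averaging over the design might improve it.

**The Lipschitz case and computation.** Theorems 4 and 5 differ by logarithms when $s=1$. The estimator of Section 3 uses $a$ and is not computationally efficient.

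**Other models.** Our proofs use Lipschitz continuity and an exact ranking. They do not cover $s<1$ or noisy rankings, and we have not tracked the dependence of the constants on $d$.

## Appendix A. Detailed Proofs

The standard facts (F1)–(F5) are stated in Appendix B. For a pair of points $x,x'$ we write $\Delta v=v(x)-v(x')$. Lipschitz constants $L$ are at least 1.

### A.1 Proof of Theorem 1

We need two definitions. For $0<\gamma\le1$, a level $y$ is *$\gamma$-thick* for $w$ if
$$\mu(|w-y|\le r)\ge\gamma r\quad\text{for all }0<r\le1 .$$
We write $D=D_\gamma(w)$ for the set of $x$ such that $w(x)$ is $\gamma$-thick. A finite set is *$t$-compatible* with $(w,u)$ if $|\Delta u|\le|\Delta w|+t$ for every pair of its points.

The proof rests on three lemmas. The first supplies thick levels.

**Lemma 6.** *Let $w$ be $L$-Lipschitz on a unit cube of dimension at most $d$.*

*(i) Let $X'$ be uniform on the cube. Let $X$ be independent of $X'$, and uniform either on the cube or on a slice where one coordinate is fixed. If $y$ lies weakly between $w(X)$ and $w(X')$ with probability at least $\eta$, then $y$ is $\eta/(dL)$-thick.*

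*(ii) If every level in an interval $I$ is $\gamma$-thick, there is a function $0\le\chi\le2/\gamma$, vanishing off $I$, such that $\int G(w)\chi(w)\,d\mu=\int_IG(y)\,dy$ for all bounded measurable $G$.*

The second passes from the sample to the population. Put $t_1=n^{-1/(2d)}$. For $0<t_0\le t_1$, let $\mathcal T=\{t_0,2t_0,4t_0,\dots\}\cap[t_0,t_1]$.

**Lemma 7.** *For each $t\in\mathcal T$, fix a countable family $\mathcal N_t$ of pairs $(\bar w,\bar u)$ with weights $H(\bar w,\bar u)\ge0$. The following holds except with probability*
$$Cn^{-4}+\sum_{t\in\mathcal T}\ \sum_{(\bar w,\bar u)\in\mathcal N_t,\ \bar u\ne0}e^{-H(\bar w,\bar u)} .$$
*Let $w,u$ be any $L$-Lipschitz functions such that $\mathcal U$ is $0$-compatible with $(w,u)$. Suppose that for each $t\in\mathcal T$ some pair in $\mathcal N_t$, of weight $H_t$, has $\|w-\bar w\|_\infty,\|u-\bar u\|_\infty\le t/8$. Then there is a 1-Lipschitz $\phi$ such that $h=u-\phi\circ w$ satisfies, for every nondecreasing $\Psi\ge0$,*
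$$\int_D\Psi(|h|)\,d\mu\le\Psi(Ct_0)+C\sum_{t\in\mathcal T}\Psi(Ct)\,q_t,\qquad q_t=H_t\Big(\frac1n+\frac{\log(et/t_0)}{n^2t}\Big)+\Big(\frac{t_0}t\Big)^3 .$$
*The constants may depend on $L$ and $\gamma$, but not on $t_0$.*

The third is a quantitative form of the uniqueness theorem.

**Lemma 8.** *Let $w=\sum w_j$ be $L$-Lipschitz, with two components of oscillation at least 1. There are $\gamma,C>0$, depending only on $L$ and $d$, such that for every bounded additive $u$ and every Lipschitz $\phi$,*
$$\min_\alpha\operatorname{Var}(u-\alpha w)\le C\int_D(u-\phi\circ w)^2\,d\mu .$$

We first deduce the theorem. We may assume that $n$ is large.

**Reduction to a compatible pair.** Since $f$ is Lipschitz with oscillation at least $2a$, we have $\operatorname{Var}f\ge c$. For $g\in\mathcal A$, let $u=g-\alpha f-\beta$ be the residual of its orthogonal projection onto $\operatorname{span}(1,f)$, and let $\rho=\|u\|_2\le J$. Then $|\alpha|\le C_0$. Moreover $u=\sum u_j$, with mean-zero components satisfying $\|u_j\|_{C^s}\le C$ and $\sum\|u_j\|_2^2=\rho^2$.

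Put $w=\Lambda f+u$. Here $\Lambda\ge2C_0$ is a constant so large that $\Lambda^2\operatorname{Var}f\ge J^2$ and two components of $w$ have oscillation at least 1, whatever $g$ is. If $g$ is consistent, then $\Delta f\,\Delta g\ge0$ on sample pairs, so
$$|\Delta w|=(\Lambda-\alpha)|\Delta f|+|\Delta g|\ge|\Delta u| .$$
Thus $\mathcal U$ is $0$-compatible with $(w,u)$.

**A localized net.** Let $t_0=A\delta_n$, with a constant $A\ge1$ to be chosen. Since $\delta_n\le n^{-1/k}$, we have $t_0\le t_1$ for large $n$.

For $t\in\mathcal T$, divide the cube of each block into equal subcubes of side comparable to $t^{1/s}$. On each subcube, project $u_j$ onto the polynomials of degree less than $s$, using a basis orthonormal for the uniform probability measure on that subcube. Round the coefficients toward zero to multiples of $c't$. If the side constant and $c'$ are small, Taylor's theorem shows that the resulting additive function satisfies $\|u-\bar u\|_\infty\le t/8$. Put $\bar w=\Lambda f+\bar u$.

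The pair $(\bar w,\bar u)$ is determined by an integer vector $\mathbf z$ of length $K_t\asymp t^{-k/s}$. By Bessel's inequality,
$$r:=\|\mathbf z\|_1\le\|\mathbf z\|_2^2\le CK_t\rho^2/t^2. \tag{1}$$
Give $\mathbf z$ the weight $A_1r\log(e+K_t/r)$, or $0$ if $r=0$. The number of vectors with a given $r\ge1$ is at most
$$2^r\binom{K_t+r}r\le(e+K_t/r)^{3r}.$$
The function $r\log(e+K_t/r)$ is increasing, and for $r\ge1$ it is at least $\max\{r,\log K_t\}$. Hence the inner sum in Lemma 7 is at most $K_t^{4-A_1}$. Since $K_t\ge cn^{k/(2ds)}$, a large constant $A_1$ makes the total failure probability at most $Cn^{-4}$.

**Conclusion.** If $\rho\le t_0$, there is nothing to prove. Otherwise (1) gives $H_t\le Ct^{-k/s}(\rho/t)^2\log(et/t_0)$. Apply Lemma 7 with $\Psi(y)=y^2$ and with $\gamma$ from Lemma 8:
$$\int_Dh^2\le Ct_0^2+C\rho^2\Big(\frac{t_0^{-k/s}}n+\frac{t_0^{-1-k/s}}{n^2}\Big)\le Ct_0^2+CA^{-k/s}\rho^2 .$$
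The constants do not depend on $A$. For every $\alpha'$, orthogonality gives
$$\operatorname{Var}(u-\alpha'w)=(1-\alpha')^2\rho^2+\alpha'^2\Lambda^2\operatorname{Var}f\ge\rho^2/2 .$$
Lemma 8 therefore yields $\rho^2\le Ct_0^2+CA^{-k/s}\rho^2$. Choosing $A$ large gives $\rho\le C\delta_n$. ∎

#### A.1.1 Proof of Lemma 6

(i) Move from $X$ to $X'$ one coordinate at a time, starting with the fixed coordinate if there is one. Each segment of this path lies on a line that is uniformly distributed among the lines in its direction. The path meets $\{w=y\}$ with probability at least $\eta$. So in some direction, a fraction at least $\eta/d$ of the lines meets $\{w=y\}$. Each such line has length at least $r/L$ inside $\{|w-y|\le r\}$. Fubini's theorem gives the claim.

(ii) By Lebesgue differentiation, the law of $w$ dominates $\gamma/2$ times Lebesgue measure on $I$. Take $\chi$ to be the density of Lebesgue measure on $I$ with respect to this law. ∎

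#### A.1.2 Proof of Lemma 7

Let $N=p_{\min}n/2$. The design law is a mixture that gives weight $p_{\min}$ to $\mu$. By binomial and Poisson tail bounds, we can couple $\mathcal U$ with a Poisson process $\Pi$ of intensity $N\mu$ so that $\Pi\subseteq\mathcal U$, except with probability $2e^{-cn}$. Also, except with probability $Cn^{-4}$, every point of the cube is within $t_1$ of $\mathcal U$. We work on these events.

**Step 1: survivors were likely to survive.** Let $Z_N(w,u,t)$ be the probability that a Poisson process of intensity $N\mu$ is $t$-compatible with $(w,u)$. By a union bound, outside an event of the stated probability, every pair in $\mathcal N_t$ with which $\Pi$ is $t/2$-compatible satisfies $Z_N(\bar w,\bar u,t/2)\ge e^{-H(\bar w,\bar u)}$. Pairs with $\bar u=0$ have $Z_N=1$ and need no bound.

Passing between $(w,u)$ and its approximation changes the slack by at most $t/2$. Hence
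$$Z_N(w,u,t)\ge e^{-H_t}\quad\text{for all }t\in\mathcal T.$$
The rest of the argument is deterministic in $(w,u)$. In Steps 2 and 3 we fix $t$ and drop the arguments of $Z$.

**Step 2: increasing the intensity.** Let $N'\ge N$, and take $M=\lceil4N'/N\rceil$ independent Poisson processes of intensity $N\mu/2$. Their union has intensity at least $2N'\mu$. It is compatible exactly when each of the $\binom M2$ pairwise unions is. These are decreasing events of probability $Z_N$, so (F1) gives
$$\log(1/Z_{2N'})\le\binom M2H_t\le13(N'/N)^2H_t. \tag{2}$$

**Step 3: a Lipschitz fit at one scale.** Take a maximal family of thick levels $y_i$ at mutual distances greater than $2t$. Assign each point $x$ with $\min_i|w(x)-y_i|\le2t$ to a nearest $y_i$. This gives disjoint sets $T_i$ covering $D$. Each has $\mu(T_i)\ge\gamma t$, and $w$ varies by at most $4t$ on each. There are at most $1/(\gamma t)$ of them. Let
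$$q=\inf_{\phi\ 1\text{-Lipschitz}}\mu\{x\in D:|u-\phi\circ w|>10t\}.$$

For a nonempty $t$-compatible set $S$, the function
$$\phi_S(y)=\min_{x\in S}\{u(x)+|y-w(x)|\} \tag{3}$$
is 1-Lipschitz, and $|u-\phi_S\circ w|\le t$ on $S$. Suppose that $x\in T_i$, that $T_i$ meets $S$, and that $S\cup\{x\}$ is compatible. Then $|u(x)-\phi_S(w(x))|\le5t+t+4t$.

Let $E(S)$ be the total measure of the sets $T_i$ that miss $S$. Let $F(S)$ be the measure of the points $x$ for which $S\cup\{x\}$ is not compatible. We have shown that $E(S)+F(S)\ge q$, and this also holds for empty $S$.

Split a process of intensity $2N'\mu$ into independent halves $\Pi_1,\Pi_2$. Conditioning on $\Pi_1$,
$$Z_{2N'}\le\mathbb E\big[\mathbf 1\{\Pi_1\text{ compatible}\}e^{-N'F(\Pi_1)}\big]\le e^{-N'q/2}\,\mathbb Ee^{N'E(\Pi_1)/2}\le e^{-N'q/2}\prod_i\big(1+e^{-N'\mu(T_i)/2}\big).$$
Combining this with (2),
$$q\le\frac{26N'H_t}{N^2}+\frac2{\gamma N't}e^{-\gamma N't/2}.$$
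Take $N'=N+6\log(et/t_0)/(\gamma t)$. We obtain a 1-Lipschitz $\phi_t$ for which $B_t=\{x\in D:|u-\phi_t\circ w|>10t\}$ has measure at most $Cq_t$.

**Step 4: combining scales.** Let $t_*=\max\mathcal T>t_1/2$ and $K=\max\{10,2L\}$. Define $\psi_{2t_*}$ by (3) with $S=\mathcal U$. It fits $u$ exactly on $\mathcal U$, so $|u-\psi_{2t_*}\circ w|\le2Lt_1\le2Kt_*$ everywhere.

Working downward through $\mathcal T$, let $\psi_t$ be $\phi_t$ clipped pointwise to $[\psi_{2t}-3Kt,\ \psi_{2t}+3Kt]$. Each $\psi_t$ is 1-Lipschitz. Put $\phi=\psi_{t_0}$, so that $\|\phi-\psi_{2t}\|_\infty\le6Kt$.

Suppose $x\in D$ lies outside $B_{t'}$ for all $t'\ge t$. By induction the clipping is inactive at $w(x)$ at these scales, and $|u(x)-\psi_t(w(x))|\le Kt$. Hence $|h(x)|\le Kt_0$ if $x$ lies in no $B_t$. Otherwise $|h(x)|\le8Kt$, where $t$ is the largest scale with $x\in B_t$. Integrating $\Psi(|h|)$ proves the lemma. ∎

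#### A.1.3 Proof of Lemma 8

Say that $w_1$ and $w_2$ have oscillation at least 1. For $l\in\{1,2\}$ let $I_l=\min w_l+[1/4,3/4]$.

If a level is at least $1/4$ from both ends of the range of an $L$-Lipschitz function, then its sublevel and superlevel sets both have measure at least $c$. By Lemma 6(i), it is $\gamma$-thick for some $\gamma=\gamma(L,d)$. So every level in $I_l$ is thick for $w_l$, and $\{x:w_l(x_l)\in I_l\}\subseteq D$.

Let $d\nu_l=\chi(w_l)\,d\mu$, with $\chi$ from Lemma 6(ii). Let $\kappa_l$ be a translate of a fixed smooth probability density, supported inside $I_l$. Write $h=u-\phi\circ w$ and $\eta^2=\int_Dh^2$.

Fix $l$, and let $z$ denote the other blocks. Put $W(z)=w-w_l$ and $U(z)=u-u_l$, and define
$$\bar\phi(y)=\int\phi(y+r)\kappa_l(r)\,dr,\qquad\alpha_l=-\int u_l\,\kappa_l'(w_l)\,d\nu_l .$$
Integrate $h=u_l+U-\phi(w_l+W)$ in $x_l$, first against $\kappa_l(w_l)\,d\nu_l$ and then against $\kappa_l'(w_l)\,d\nu_l$. This gives
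$$U-\bar\phi(W)+\text{const}=\int h\,\kappa_l(w_l)\,d\nu_l,\qquad\bar\phi'(W)-\alpha_l=\int h\,\kappa_l'(w_l)\,d\nu_l .$$
By Cauchy–Schwarz, both right-hand sides have $L^2(dz)$ norm at most $C\eta$. The second identity and (F2) give $\operatorname{Var}(\bar\phi(W)-\alpha_lW)\le C\eta^2$. With the first identity,
$$\sum_{j\ne l}\operatorname{Var}(u_j-\alpha_lw_j)=\operatorname{Var}(U-\alpha_lW)\le C\eta^2. \tag{4}$$

Since $\int\kappa_2'=0$ and $-\int r\kappa_2'(r)\,dr=1$, for any constant $\beta$ we have
$$\alpha_2-\alpha_1=-\int(u_2-\alpha_1w_2-\beta)\,\kappa_2'(w_2)\,d\nu_2 .$$
By (4) with $l=1$, it follows that $|\alpha_2-\alpha_1|\le C\eta$. Combining (4) for $l=1$ and $l=2$ gives $\operatorname{Var}(u-\alpha_1w)\le C\eta^2$. ∎

### A.2 Proof of Theorem 2

We may assume that $n$ is large. The function $\hat g$ is computed from at least $n/2$ points, and it is independent of the data set aside. With probability at least $1-Cn^{-4}$, we have $G:=f(X_+)-f(X_-)\ge a$ and
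$$\hat g=\alpha f+\beta+u,\qquad u\perp\operatorname{span}(1,f),\qquad\|u\|_2\le C\delta_n .$$
Since $u$ is $C$-Lipschitz, $\|u\|_\infty\le a/4$ for large $n$. Since $f$ is feasible in step 2 of the algorithm, $\alpha G+2\|u\|_\infty\ge G$, and so $\alpha\ge1/2$. Consequently $\operatorname{Var}\hat g\ge c$, and $f=\alpha'\hat g+\beta'+u'$ with $\|u'\|_2\le C\delta_n$.

Let $m'=\lfloor m/2\rfloor$, and let $\hat\Sigma$ be the empirical Gram matrix of $(1,\hat g)$ on the first $m'$ points. By Hoeffding's inequality, its least eigenvalue is at least $c$, except with probability $Ce^{-cm}$. On this event the error in the fitted coefficients is
$$\hat\Sigma^{-1}\frac1{m'}\sum_{i\le m'}(1,\hat g(X_i))^\top\big(u'(X_i)+\epsilon_i\big),$$
and it contributes at most $C(\delta_n^2+\sigma^2/m)$ to the risk. Clipping does not increase the loss, and it bounds the loss by $4J^2$ on the exceptional events. Finally, $n^{-4}\le\delta_n^2$. ∎

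### A.3 Proof of Theorem 3

Let block 1 have $k$ coordinates. Let $f^0$ be one quarter of the sum of the first coordinates of blocks 1 and 2. Adding the constant $c\min\{1,\sigma/\sqrt m\}$ to $f^0$ does not affect the ranking, so (F5) with one perturbation gives the first term.

For the second term, divide block 1 into cubes $Q$ of side $b$. Let $B_Q$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, supported inside $Q$. Put
$$f_\omega=f^0+\eta\sum_Q\omega_QB_Q,\qquad\eta=c_0b^s,\quad\omega_Q\in\{0,1\}.$$
For small $c_0$, these functions lie in $\mathcal A(1/4)$.

Let $\omega,\omega'$ differ only at $Q$. The two rankings can differ only if some $X_i$ has its first block in $Q$ and $|f_\omega(X_i)-f_\omega(X_{i'})|\le\eta$ for some $i'\ne i$. Because of the linear term in block 2, $f_\omega(X_{i'})$ has density at most 4. So the rankings differ with probability at most $\min\{nb^k,8n^2b^k\eta\}$.

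The two laws of the design and labels are at total variation distance at most $\min\{mb^k,\sqrt{mb^k}\,\eta/\sigma\}$, by coupling and by Pinsker's inequality. The distance between the laws of the full data is at most the sum of these two bounds. It is at most $1/2$ when
$$b\le c\min\Big\{\delta_n^{1/s},\ \max\big\{m^{-1/k},(\sigma^2/m)^{1/(2s+k)}\big\}\Big\}.$$
Take the largest such $b$ with $1/b$ an integer. Then (F5) gives risk at least $cb^{2s}$, which is the second term. ∎

### A.4 Proof of Theorem 4

Put $\theta=\Gamma_n\delta_n/a+n^{-1/2}$. For functions on $[0,1]$ define the seminorm
$$\|v\|_*=\inf\{\operatorname{TV}(v_1)/\theta+\sqrt n\,\|v_2\|_2:\ v=v_1+v_2\}.$$

**Lemma 9.** *With probability at least $1-C/n$, the following holds for all $f,g\in\mathcal B(a)$ such that $\Delta f\,\Delta g\ge0$ on all sample pairs. For each $j$ there are $c_1,c_2$ with $|c_1|+3|c_2|\ge1$ and $\|c_1f_j+c_2g_j\|_*\le C$.*

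We first complete the proof of the theorem on this event.

**The consistent functions.** Let $\mathcal V$ be the set of consistent functions in $\mathcal B(a)$. For each $j$, choose $g_j$ among the $j$th components of members of $\mathcal V$, with $\|g_j\|_*$ at least half the supremum. Apply Lemma 9 to any $f\in\mathcal V$ and the member that supplies $g_j$.

- If $|c_1|\ge|c_2|/4$, then $|c_1|\ge1/13$, and so $\|f_j+(c_2/c_1)g_j\|_*\le C$.
- Otherwise $|c_2|\ge1/4$ and $|c_2|\|g_j\|_*\le C+|c_2|\|g_j\|_*/2$. Hence $\|f_j\|_*\le2\|g_j\|_*\le C$.

In both cases $f_j$ is within $\|\cdot\|_*$-distance $C$ of a multiple of $g_j$.

By (F3), for $r\ge Cn^{-1/2}$ the set $\mathcal V$ lies within $L^2$-distance $r/4$ of $e^{C\theta/r}$ translates of $\operatorname{span}(1,g_1,\dots,g_d)$. Let $\mathcal N$ be a maximal $r$-separated subset of $\mathcal V$ in $L^2$. A volume argument, together with the Hölder bound in (F3), shows that any ball of radius $Rr$, $R\ge1$, contains at most
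$$(CR)^{d+1}\exp\big(C\min\{\theta/r,\,r^{-1/s}\}\big) \tag{5}$$
points of $\mathcal N$. With a large constant $A$, choose
$$r^2=A\big(1/m+\min\{m^{-2s/(2s+1)},(\theta/m)^{2/3}\}\big).$$
Then $r\ge\sqrt{A/n}$ and $\min\{\theta/r,r^{-1/s}\}\le mr^2/A$.

**Least squares.** Let $\|v\|_m^2=m^{-1}\sum_{i\le m}v(X_i)^2$. Every $v\in\mathcal A-\mathcal A$ is uniformly within $Cm^{-1/2}$ of an additive step function with $\lceil\sqrt m\rceil$ equal steps per coordinate. Such step functions satisfy $\|\cdot\|_\infty^2\le C\sqrt m\,\|\cdot\|_2^2$. By (F4), with probability at least $1-C/m$, all $v\in\mathcal A-\mathcal A$ satisfy
$$c\|v\|_2-Cm^{-1/2}\le\|v\|_m\le C\|v\|_2+Cm^{-1/2}.$$

Fix such a design and any true $f\in\mathcal B(a)$. Then $f\in\mathcal V$, and $\mathcal N$ does not depend on the label noise. Take $f^0\in\mathcal N$ with $\|f^0-f\|_2\le r$.

Suppose $g\in\mathcal N$ has $\|g-f\|_2\ge Rr$, with $R$ above a large constant. Then $\|g-f\|_m\ge\max\{cRr,\,2\|f^0-f\|_m\}$. By the Gaussian tail bound, $g$ fits the labels at least as well as $f^0$ with probability at most
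$$\exp(-m\|g-f\|_m^2/32)\le e^{-cmR^2r^2}.$$
Summing over dyadic $R$ and using (5), least squares over $\mathcal N$ has conditional risk at most $Cr^2$. Since $m\le n$, we have $r^2\le C(1/m+\Gamma_n^{2/3}\mathcal R)$. The loss is bounded, so the exceptional designs add at most $C/m$ to the unconditional risk. ∎

#### A.4.1 Proof of Lemma 9

**Step 1: a uniform event.** Consider all pairs $(w,u)=(\lambda f+g,\,f)$ with $f,g\in\mathcal A$ and $\lambda\in\{1,2,3\}$. By (F3), they have a $t/8$-net of cardinality at most $\exp(C_1t^{-1/s})$. Apply Lemma 7 with $t_0=\delta_n$, with $H_t=(C_1+1)t^{-1/s}$, and with the constant $\gamma$ of Step 2. The failure probability is at most $C/n$.

If $\Delta f\,\Delta g\ge0$ on sample pairs, then $\mathcal U$ is $0$-compatible with $(w,u)$. Since $\delta_n^{1+1/s}=n^{-2}$ and $\delta_n\le1/n$,
$$q_t\le C\Big(\frac{t^{-1/s}}n+\Big(\frac{\delta_n}t\Big)^{1+1/s}\log\frac{et}{\delta_n}\Big)\le\frac C{nt}.$$
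We obtain a 1-Lipschitz $\phi$ such that $h=u-\phi\circ w$ satisfies, for every $b>0$,
$$\int_Dh^2\le\frac Cn,\qquad\int_D\min\{h^2,b^2\}\le\frac{Cb}n,\qquad\int_D\min\{1,|h|/a\}\le C\theta. \tag{6}$$
The first two bounds follow from $q_t\le C/(nt)$. The third integral is at most
$$\frac{C\delta_n}a+\frac Cn\sum_{t\in\mathcal T}\min\{1,t/a\}\,t^{-1/s}.$$
For $s=1$ the sum is at most $C\Gamma_n/a$. For $s>1$ it is at most $Ca^{-1/s}$, and
$$a^{-1/s}/n=(\delta_n/a)^{1/s}\big(n^{-s/(s+1)}\big)^{1-1/s}\le\theta .$$

**Step 2: choosing a ruler.** Call $v$ *narrow* if $v^{[19/20]}-v^{[1/20]}<a/2$. If $\lambda f_l+g_l$ is narrow for two values of $\lambda$, then $f_l$ lies in an interval of length less than $a$ with probability at least $4/5$. Its interquartile range is then less than $a$. So each of the two large components of $f$ excludes at most one $\lambda$. We fix $\lambda$ so that two components of $w$ are not narrow.

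Fix $j$, and take $l\ne j$ with $w_l$ not narrow. Write $x=(x_j,\xi,z)$, where $\xi$ is coordinate $l$, and put $W(z)=w-w_j-w_l$. Let $S$, $S_-$ and $S_+$ be the sets of $\xi$ where $w_l$ lies weakly between its quantiles of orders $(\frac1{40},\frac{39}{40})$, $(\frac1{40},\frac1{20})$ and $(\frac{19}{20},\frac{39}{40})$, respectively. Let $Z$ be the set where $W$ lies weakly between its quartiles; if $d=2$, ignore $z$. Then $\mu(S_\pm)\ge1/40$ and $\mu(Z)\ge1/2$.

Let $x\in[0,1]\times S\times Z$. On the slice where coordinate $j$ equals $x_j$, the sets $\{w\le w(x)\}$ and $\{w\ge w(x)\}$ each have measure at least $1/160$. On the whole cube, one of them has measure at least $1/2$. By Lemma 6(i), $[0,1]\times S\times Z\subseteq D$ for a constant $\gamma$.

By Markov's inequality, choose $\xi_\pm\in S_\pm$ so that the first and third bounds in (6) hold, with larger constants, for the integrals over $[0,1]\times\{\xi_\pm\}\times Z$. Put $b=w_l(\xi_+)-w_l(\xi_-)\ge a/2$. By Markov's inequality again, choose $z\in Z$ so that the functions $h_\xi=h(\cdot,\xi,z)$ satisfy
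$$\|h_{\xi_-}\|_2^2\le\frac Cn,\qquad\int_S\int_0^1\min\{h_\xi^2,b^2\}\le\frac{Cb}n,\qquad\int_0^1\min\{1,|h_{\xi_\pm}|/a\}\le C\theta. \tag{7}$$

**Step 3: measuring with the ruler.** Put $\phi_\xi(y)=\phi(y+w_l(\xi)+W(z))$. Then $h_\xi=f_j-\phi_\xi\circ w_j$, up to a constant depending on $\xi$.

By Lemma 6, there is a probability measure $\nu$ on $S$, with density at most $C/b$, under which $w_l$ is uniform on $[w_l(\xi_-),w_l(\xi_+)]$. Let $\bar\phi=\int\phi_\xi\,d\nu(\xi)$. Its derivative $\bar\phi'=(\phi_{\xi_+}-\phi_{\xi_-})/b$ takes values in $[-1,1]$, and
$$\bar\phi'\circ w_j=\text{const}+(h_{\xi_-}-h_{\xi_+})/b .$$
Let $\alpha$ be this constant clipped to $[-1,1]$. Since $w_j$ is Lipschitz, (7) gives
$$\operatorname{TV}(\bar\phi\circ w_j-\alpha w_j)\le C\int_0^1\min\{2,|h_{\xi_-}-h_{\xi_+}|/b\}\le C\theta. \tag{8}$$

Up to a constant, the remainder is
$$f_j-\bar\phi\circ w_j=h_{\xi_-}+\int(\phi_{\xi_-}-\phi_\xi)\circ w_j\,d\nu(\xi).$$
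For $\nu$-almost every $\xi$, the integrand is bounded in absolute value by $b$, and it equals $h_\xi-h_{\xi_-}$ plus a constant. Clipping that constant to $[-b,b]$ shows that its variance is at most
$$\int_0^1\min\{4b^2,(h_\xi-h_{\xi_-})^2\}\le4\int_0^1\min\{h_\xi^2,b^2\}+2\|h_{\xi_-}\|_2^2 .$$
Convexity of the variance and (7) give $\operatorname{Var}(f_j-\bar\phi\circ w_j)\le C/n$. Together with (8), this shows that $\|f_j-\alpha w_j\|_*\le C$. Take $c_1=1-\lambda\alpha$ and $c_2=-\alpha$, so that $c_1-\lambda c_2=1$. ∎

### A.5 Proof of Theorem 5

Constants here may depend on $\varepsilon$. Let $\tau=c_1\delta_n\le1/8$ with $c_1$ small, and let $F(x)=x_1/2+2(a+\tau)x_2$.

**Lemma 10.** *With probability at least $1-\varepsilon$, there is $\zeta:[0,1]\to[0,\tau]$ with $\|\zeta\|_{C^s}\le1/2$ such that $f^*=F+\zeta(x_2)$ has $|\Delta f^*|\ge\eta$ on all pairs of distinct sample points, where $c\tau\Gamma_n^{-6}\le\eta\le\tau$.*

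Given the lemma, consider a sample pair with $G=|\Delta f^*|\ge\eta$. Then
$$|\Delta x_1|\le2G+6(a+\tau)\le8G(a+\tau)/\eta .$$
Put $\theta_*=\eta/(16(a+\tau))$, so that $c\Gamma_n^{-6}\min\{1,\delta_n/a\}\le\theta_*\le1/16$.

Let $\psi$ be any function of $x_1$ with $\|\psi\|_{C^s}\le1/2$ and $\|\psi'\|_\infty\le\theta_*$. Then $|\Delta\psi|\le G/2$, so $f^*+\psi$ has the same ranking as $f^*$. Its first two components have interquartile ranges at least $7/32$ and $a$, respectively, so it lies in $\mathcal B(a)$. Within this family only the labels are informative.

Constant functions $\psi$ give the bound $c/m$, by (F5). If $m\theta_*^2\ge1$, divide $[0,1]$ into
$$M=\big\lfloor\min\{(m\theta_*^2)^{1/3},\ m^{1/(2s+1)}\}\big\rfloor$$
equal intervals. At least half of them contain the first coordinates of at most $2m/M$ labeled points. On each of these, either place a smooth bump of height $c\sqrt{M/m}$ or do not. For small $c$, both constraints on $\psi$ hold, and changing one bump moves the law of the labels by at most $1/2$ in total variation. By (F5),
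$$\mathfrak M(\mathcal U)\ge cM/m\ge c\min\{(\theta_*/m)^{2/3},\ m^{-2s/(2s+1)}\}\ge c\,\Gamma_n^{-4}\mathcal R .$$
The last step uses $m^{-2s/(2s+1)}\le m^{-2/3}$. If $m\theta_*^2<1$, then $(\theta_*/m)^{2/3}<1/m$, and the same bound follows from the constant perturbations. ∎

#### A.5.1 Proof of Lemma 10

Let $b=C_1\tau^{1/s}$. We choose $C_1$ large and then $c_1$ small; in particular $b\le1$.

**Partitions.** Take two partitions of the value axis into *bins* of length $4\tau$, offset by $2\tau$. Two values less than $2\tau$ apart share a bin in one of them.

Take three partitions of the $x_2$-axis into *cells* of length $3b$, offset by multiples of $b$. Give each cell a smooth bump with values in $[0,1]$, supported inside the cell and equal to 1 at distance at least $b/3$ from its ends. A point fails to have bump value 1 in at most one partition. So any two points both have bump value 1 in some partition.

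**Six forests.** For each of the six choices of a bin partition and a cell partition, form a bipartite multigraph. Each sample point is an edge between the bin of its $F$-value and the cell of its second coordinate.

There are at most $C/\tau$ bins and $C/b$ cells, and a sample point joins a given bin and cell with probability at most $C\tau b$. For $i\ge1$, the expected number of cycles of length $2i$, counting double edges, is at most
$$\Big(\frac C{\tau b}\Big)^i(Cn\tau b)^{2i}\le(C'n^2\tau b)^i=\big(C'C_1c_1^{1+1/s}\big)^i .$$
For small $c_1$, all six graphs are forests with probability at least $1-\varepsilon/2$.

The probability that some bin contains more than $R$ points is at most $Cn(Cn\tau)^R$, and $n\tau=c_1n^{-(s-1)/(s+1)}$. So this probability is at most $\varepsilon/2$ for some integer $1\le R\le C\Gamma_n$. We work on these two events.

**Separating the values.** We build $\zeta$ in six rounds, one for each forest. In round $i$ we add the bumps of the corresponding cells, with coefficients in $[0,A_i]$, where $A_i=(\tau/2)(16R)^{1-i}$. A pair of sample points is *treated* in this round if they share a bin and both have bump value 1. Such points lie in different cells, since the graph has no double edges.

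Root each tree at a cell, and choose the coefficients in order of increasing depth. When a cell is reached, the only earlier cells that share a bin with it are adjacent to its parent bin. So at most $R$ treated pairs join it to earlier cells. Requiring a gap of at least $A_i/(4R)$ for one such pair excludes an interval of coefficients of length $A_i/(2R)$. An admissible coefficient therefore exists.

Later rounds change a gap by at most $\sum_{i'>i}A_{i'}\le A_i/(8R)$. So every pair treated in some round ends with a gap of at least $\eta:=A_6/(8R)$. Every other pair has $|\Delta F|\ge2\tau$, and it keeps a gap of at least $\tau$ because $0\le\zeta\le\tau$. Finally, $\|\zeta\|_{C^s}\le C\tau b^{-s}\le1/2$ when $C_1$ is large. ∎

## Appendix B. Auxiliary Technical Results

**(F1) Harris's inequality** (Last and Penrose, 2017, Theorem 20.4). If $E_1,\dots,E_M$ are events of a Poisson process that are preserved under deleting points, then $\mathbb P(\bigcap E_i)\ge\prod\mathbb P(E_i)$. We apply this to a process on a disjoint union of cubes.

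**(F2) Poincaré's inequality.** A Lipschitz function $v$ on a unit cube satisfies $\operatorname{Var}v\le\int|\nabla v|^2\,d\mu$.

**(F3) Entropy bounds** (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5). The unit ball of $C^s[0,1]$ has a $t$-net in sup norm of cardinality at most $\exp(Ct^{-1/s})$. The functions on $[0,1]$ with $v(0)=0$ and $\operatorname{TV}(v)\le\theta$ have a $t$-net in $L^2$ of cardinality at most $\exp(C\theta/t)$.

**(F4) Norm equivalence** (Cohen, Davenport and Leviatan, 2013, Theorem 1). Let $V$ be a finite-dimensional space of functions on which $\|v\|_\infty^2\le K\,\mathbb Ev(X_1)^2$. Except with probability $2\dim(V)e^{-cm/K}$, all $v\in V$ satisfy $\frac12\mathbb Ev(X_1)^2\le\|v\|_m^2\le\frac32\mathbb Ev(X_1)^2$.

**(F5) Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Let $f_\omega=f^0+\sum_i\omega_i\psi_i$, with $\omega_i\in\{0,1\}$ and orthogonal functions $\psi_i$ of equal norm. Suppose that changing one $\omega_i$ moves the law of the data by at most $1/2$ in total variation. Then $\inf_{\hat f}\max_\omega\mathbb E\|\hat f-f_\omega\|_2^2\ge c\sum_i\|\psi_i\|_2^2$, for a universal constant $c>0$.
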